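# Second order minimax designs for nonlinear parametric regression problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In nonlinear regression, the design with the smallest maximal expected error is usually replaced by a minimax design based on Fisher information. We determine the cost of this replacement when the number $N$ of observations tends to infinity and the estimate is optimized together with the design. The model is smooth and identifiable, and the compact parameter set has a smooth boundary or convex corners. The error is a power of a norm or the logarithmic score, with a continuously differentiable first order criterion.

The normalized optimal error is $V^*-\gamma^*N^{-1/3}+o(N^{-1/3})$, where $V^*$ is the classical optimum and $\gamma^*$ arises by averaging an Airy type constant over least favourable priors. If the classical minimax design is unique, a corrected convex criterion attains this bound. The classical design then wastes at least of order $N^{2/3}$ observations whenever the constant is below $\gamma^*$ at a support point of a least favourable prior. This happens already in the exponential model. We also determine the optimum over all sequential designs to the same precision and show that three stages attain it.

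*AMS classification:* Primary 62K05; secondary 62C20, 62L05.

*Key words and phrases:* Optimal design, minimax risk, nonlinear regression, second order asymptotics, sequential design.

## 1 Introduction

A fatigue test destroys one specimen per observation and may take millions of load cycles. The experimenter sets a strain amplitude and records the number $n$ of cycles to failure. From these data the Manson-Coffin-Basquin curve

$$r_p(n)=\frac{\sigma_f'}{E}(2n)^b+\epsilon_f'(2n)^c,\qquad p=(\sigma_f',\epsilon_f',b,c), \tag{1}$$

has to be estimated. Which amplitudes are informative depends on the unknown $p$. Hertel and Kohler (2012) therefore proposed to choose the design $z\in D^N$ which minimizes the maximum, over $p\in\mathcal P$, of the actual expected error of a given estimate. Regarding a theoretical solution as difficult, they constructed a Monte Carlo approximation and proved its consistency.

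Classical design theory minimizes instead $\max_p V(\xi,p)$, where $\xi$ is the distribution of the design points and $V$ is the asymptotic error computed from the Fisher information. This raises two questions. How much is lost by the classical design, and what should replace it?

We answer both asymptotically, judging each design by the best estimate available for it. With a normalized error $Err_N$, for example $\sqrt N$ times the $L_1$ distance of the curves, we consider

$$R_N(z)=\inf_{\hat r}\ \sup_{p\in\mathcal P}\ \mathbf E_{z,p}\{Err_N(\hat r,p)\}. \tag{2}$$

Under the regularity assumptions (A1)–(A4) of Section 2 we prove

$$\inf_{z\in D^N}R_N(z)=V^*-\gamma^*N^{-1/3}+o(N^{-1/3}) \tag{3}$$

and identify $\gamma^*$. Suppose for instance that $\mathcal P$ has a smooth boundary and that the classical minimax design is unique. Then (3) is attained by minimizing the convex criterion

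$$\xi\mapsto\max_{p\in\mathcal P}\Big\{V(\xi,p)-2.338\ldots\cdot\big(4\,v(p)^TA(p)\,v(p)/N\big)^{1/3}\Big\}.$$

Here $v$ is the gradient of $V$ in $p$, and $-A$ is its gradient in the information matrix. Both are taken at the classical design, so no simulation of the experiment is needed.

The reason for the correction is as follows. Near a worst parameter on the boundary of $\mathcal P$, a slightly biased estimate can move error to parameters where $V$ is smaller. The gain is of order $N^{-1/3}$, and its size varies between the worst parameters. The classical design balances their errors before this gain, whereas the optimal design balances them after it.

We also solve the corresponding problem for sequential designs. All results concern $N\to\infty$; we make no claim about their numerical accuracy for a handful of specimens.

### 1.1 Discussion of related results

Locally optimal designs go back to Chernoff (1953). Minimax and standardized maximin designs based on the information matrix are studied, e.g., in Haines (1995), Dette (1997), Imhof (2001) and Braess and Dette (2007). For their description by least favourable priors see Dette, Haines and Imhof (2007). Criteria which reflect curvature, small sample properties of least squares, or identifiability are treated in Hamilton and Watts (1985), Pronzato and Pázman (2013) and Pázman and Pronzato (2014). Müller and Parmigiani (1995) and Hertel and Kohler (2012) approach exact criteria by simulation. Chaudhuri and Mykland (1993) prove first order efficiency of sequential designs.

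For a given experiment, the connection between second order minimax risk and principal eigenvalues is due to Levit (1980, 1985) and Bickel (1981). From them we take the idea of adding a drift to an efficient estimate and of using a squared eigenfunction as a prior. Sudijono, Dobriban and Tchetgen Tchetgen (2026) obtain a second order term governed by the Airy function for the minimax risk in randomized experiments. The localization formula in Lemma 6 is standard in semiclassical analysis, cf. Simon (1983).

To our knowledge, the second order optimum over fixed or sequential regression designs, the corrected criterion and the loss of order $N^{2/3}$ of classical minimax designs are new. The proofs need risk expansions which hold uniformly in the design, also for non-quadratic errors and random information matrices. We derive these in full.

### 1.2 Notation

We write $|\cdot|$ for Euclidean norms of vectors and arrays, $B(x,r)$ for open balls, $\|\cdot\|_2$ for the norm of $L_2(\mathbb R^d)$, and $Dg$ for the Jacobian of $g$. For symmetric $M$, $M\succeq c$ means that its smallest eigenvalue $\lambda_{\min}(M)$ is at least $c$. The vector $Z$ is standard normal in $\mathbb R^d$. The set $\Xi$ of probability measures on $D$ carries the weak topology, and $\xi_z$ is the empirical measure of $z$. Constants $c,C>0$ may change from line to line and do not depend on $N$ or $p$.

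### 1.3 Outline

Section 2 introduces the assumptions, the designs and the estimate. The theorems are stated in Section 3, applied in Section 4 and proved in Section 5.

## 2 Definition of the designs and of the estimate

Let $D\subseteq\mathbb R^{d_z}$ and $\mathcal P\subseteq\mathbb R^d$ be compact, and let $O\supseteq\mathcal P$ be open. Given the past, an observation at $x\in D$ has a positive, jointly measurable density $f(\cdot;x,p)$ with respect to a $\sigma$-finite measure. A *fixed design* is a vector $z\in D^N$. A *sequential design* chooses each point from the previous observations, possibly with independent randomization.

**(A1)** $\log f$ is three times continuously differentiable in $p\in O$. Each moment of
$$\Delta(Y,x)=\sup_{q\in O}\max_{1\le j\le3}|\nabla_q^j\log f(Y;x,q)|$$
under $f(\cdot;x,p)$ is bounded on $D\times\mathcal P$. The score has mean zero and covariance $I(x,p)=-\mathbf E_{x,p}\nabla_p^2\log f$. The functions $I$ and $\nabla_pI$ are continuous on $D\times O$.

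**(A2)** There are $x_1,\dots,x_J\in D$ such that the distributions at these points determine $p\in\mathcal P$, and $M_0(p)=\sum_jI(x_j,p)$ is positive definite on $\mathcal P$.

We consider two kinds of errors. Each comes with a function $\Psi(p,M)$ of a positive definite matrix $M$.

**(E1)** $p\mapsto r_p$ is a $C^2$ map from $O$ into a separable Banach space, with injective derivative $\dot r_p$. Estimates take values in this space. For some $\alpha\ge1$ and some function $w>0$,
$$Err_N(a,p)=N^{\alpha/2}w(p)\|a-r_p\|^\alpha,\qquad \Psi(p,M)=w(p)\,\mathbf E\|\dot r_pM^{-1/2}Z\|^\alpha .$$

**(E2)** The estimate is a probability density $a$ on $\mathbb R^d$, and
$$Err_N(a,p)=w(p)-\log a(p)+\tfrac d2\log N,\qquad \Psi(p,M)=w(p)+\tfrac d2\log(2\pi e)-\tfrac12\log\det M .$$

Case (E2) gives maximin D-optimality, and its standardized version for suitable $w$. In this case we put $\alpha=2$ and read undefined expectations as $+\infty$.

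**(A3)** The error is of type (E1) or (E2), and $w$ and $\Psi$ are continuously differentiable.

**(A4)** Each $p\in\mathcal P$ has a local $C^1$ chart $\chi$ with $\chi(p)=0$ and $D\chi(p)=\mathrm{Id}$ in which $\mathcal P$ coincides with a convex polyhedral cone $K_p$ with nonempty interior.

Cuboids, convex polytopes and closures of $C^1$ domains satisfy (A4).

**The classical problem.** Put $\Psi=\infty$ for singular $M$, and
$$M(\xi,p)=\int I(x,p)\,\xi(dx),\qquad V(\xi,p)=\Psi(p,M(\xi,p)),\qquad A(\xi,p)=-\nabla_M\Psi(p,M(\xi,p)).$$
By Lemma 1, $V$ is convex in $\xi$ and $A$ is positive definite. Let $V^*=\min_{\xi\in\Xi}\max_pV(\xi,p)$, let $\Xi^*$ be the set of minimizers, and let $W(\xi)$ be the set of maximizers of $V(\xi,\cdot)$ in $\mathcal P$.

The set $\Pi^*$ of *least favourable priors* consists of all probability measures $\pi$ on $\mathcal P$ with $\int V(\xi,p)\,\pi(dp)\ge V^*$ for every $\xi\in\Xi$. Each of them is concentrated on $W(\xi)$ for every $\xi\in\Xi^*$.

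**The second order constant.** Suppose that $v=\nabla_pV(\xi,p)$ satisfies $v^Tt\le0$ on $K_p$, as it does for $p\in W(\xi)$. With $A=A(\xi,p)$ define

$$\gamma(\xi,p)=\inf\Big\{\int\big(4\nabla u^TA\nabla u-(v^Tt)\,u^2\big)\,dt\ :\ u\in C_c^1(\operatorname{int}K_p),\ \|u\|_2=1\Big\}. \tag{4}$$

The lowest Dirichlet eigenvalue of $-u''+tu$ on $(0,\infty)$ is $a_0=2.3381\ldots$, the modulus of the first zero of the Airy function. A linear substitution therefore gives

$$\gamma(\xi,p)=a_0\,(4v^TAv)^{1/3} \tag{5}$$

at smooth boundary points. At interior points both sides vanish. At corners the right-hand side is a lower bound.

For functions $V$ and $A$ on $\mathcal P$ we also need the principal eigenvalue

$$\lambda_N(V,A)=\sup\{Q(u):u\in C_c^1(\operatorname{int}\mathcal P),\ \|u\|_2=1\},\qquad Q(u)=\int\Big(Vu^2-\frac4N\nabla u^TA\nabla u\Big)dp . \tag{6}$$

**The corrected fixed design.** Let $\Xi^*=\{\xi^*\}$. By Lemma 6, $\gamma(\xi^*,\cdot)$ is continuous on $W(\xi^*)$. Let $\bar\gamma$ be any continuous extension to $\mathcal P$; for a smooth boundary, (5) provides one. Choose

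$$\xi_N\in\arg\min_{\xi\in\Xi}\ \max_{p\in\mathcal P}\big\{V(\xi,p)-N^{-1/3}\bar\gamma(p)\big\}. \tag{7}$$

We say that designs $z_N\in D^N$ *realize* a sequence $\xi_N$ in $\Xi$ if

- each $x_j$ occurs at least $\sqrt N$ times in $z_N$,
- $\xi_{z_N}-\xi_N\to0$ weakly, and
- $\max_p|M(\xi_{z_N},p)-M(\xi_N,p)|=o(N^{-1/3})$.

Realizations always exist for large $N$. Take $\lceil\sqrt N\rceil$ copies of each $x_j$, draw the other points independently from $\xi_N$, and apply Hoeffding's inequality on a $1/N$-net of $\mathcal P$.

**The three-stage design.** Let $V_{loc}(p)=\min_\xi V(\xi,p)$. By Carathéodory's theorem there is a minimizer $\xi_p$ with at most $d(d+1)/2+1$ support points. Put $M_{loc}(p)=M(\xi_p,p)$ and $A_{loc}(p)=A(\xi_p,p)$.

1. Take $\lceil\sqrt N\rceil$ observations at each $x_j$.
2. Take $\lceil N^{4/5}\rceil$ observations according to $\xi_{\hat p_1}$.
3. Take the remaining observations according to $\xi_{\hat p_2}$.

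Frequencies are rounded to integers. The point $\hat p_i$ is the maximum likelihood estimate in $\mathcal P$ from the first $i$ stages, moved to a nearest point of a fixed finite $1/N$-net of $\mathcal P$.

**The estimate.** Let $(V,A)=(V(\xi_z,\cdot),A(\xi_z,\cdot))$ for a fixed design, and $(V,A)=(V_{loc},A_{loc})$ for the three-stage design. Put $\delta=N^{-3/8}$. Let $\mathcal G$ be the convex set of $C^2$ vector fields on $\mathbb R^d$ with

$$|D^jg|\le C_1\delta^{-1-j}\qquad(j=0,1,2), \tag{8}$$

where $C_1$ depends only on $d$ and is fixed in the proof of Lemma 3. Write $\mathcal Hg=g^TAg+2\operatorname{tr}(A\,Dg)$. Choose $g\in\mathcal G$ which minimizes $\max_{\mathcal P}(V+\mathcal Hg/N)$ up to $1/N$.

Let $\Lambda(q)=\sum_i\log f(Y_i;z_i,q)$ and $M(q)=N^{-1}\sum_iI(z_i,q)$. Let $\hat p_0$ maximize $\Lambda$ on $\mathcal P$, put $\hat\Sigma=M(\hat p_0)^{-1}$, and set

$$\tilde p=\hat p_0+N^{-1}\hat\Sigma\,\nabla\Lambda(\hat p_0),\qquad \hat p=\tilde p+N^{-1}\hat\Sigma\,g(\tilde p). \tag{9}$$

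If $M(\hat p_0)$ is singular or $|\hat p-\hat p_0|>N^{-1/4}$, use $\hat p=\hat p_0$ and $\hat\Sigma=\mathrm{Id}$ instead. In case (E1) the estimate is $r_{\hat p}$. In case (E2) it is the mixture of the $\mathcal N(\hat p,\hat\Sigma/N)$ density and the uniform density on $\mathcal P$, the latter with weight $N^{-1/2}$.

## 3 Main results

**Theorem 1.** *Assume (A1)–(A4).*

*a) The set $\Pi^*$ is nonempty, the constant*
$$\gamma^*=\sup_{\xi\in\Xi^*}\ \inf_{\pi\in\Pi^*}\int\gamma(\xi,p)\,\pi(dp)$$
*is finite, and*
$$\inf_{z\in D^N}R_N(z)=V^*-\gamma^*N^{-1/3}+o(N^{-1/3}).$$

*b) If $\Xi^*=\{\xi^*\}$, every realization of (7), combined with the estimate (9), attains this expansion.*

*c) Let $\Xi^*=\{\xi^*\}$ and $\gamma_0=\inf\{\gamma(\xi^*,p):p\in\operatorname{supp}\pi,\ \pi\in\Pi^*\}$. If $z_N\in D^N$ satisfy $\max_pV(\xi_{z_N},p)\le V^*+o(N^{-1/3})$, then*
$$R_N(z_N)\ge V^*-\gamma_0N^{-1/3}-o(N^{-1/3}).$$
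*In particular this holds for the minimizers of the classical criterion over $D^N$.*

Let $R_N^{seq}$ be the infimum of (2) over all sequential designs with $N$ observations.

**Theorem 2.** *Assume (A1)–(A4). For every $\theta<3/8$,*
$$R_N^{seq}=\lambda_N(V_{loc},A_{loc})+O(N^{-\theta}),$$
*and the three-stage design with the estimate (9) attains this expansion. Suppose in addition that the locally optimal design is unique at each point of the set $W_{loc}$ of maximizers of $V_{loc}$. Then*
$$R_N^{seq}=\max_pV_{loc}(p)-N^{-1/3}\min_{p\in W_{loc}}\gamma(\xi_p,p)+o(N^{-1/3}).$$

**Remark 1.** Let $\gamma_0<\gamma^*$ in Theorem 1 c), and undo the normalization of the error. For large $N$, the corrected design with $\lceil N-cN^{2/3}\rceil$ observations then beats the classical design with $N$ observations, whichever estimate is used with the latter. This holds for every $c<2(\gamma^*-\gamma_0)/(\alpha V^*)$ in case (E1), and for every $c<2(\gamma^*-\gamma_0)/d$ in case (E2). If $\Pi^*=\{\pi\}$, we have $\gamma_0<\gamma^*$ unless $\gamma(\xi^*,\cdot)$ is constant on the support of $\pi$.

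**Remark 2.** If the estimate is prescribed, as in Hertel and Kohler (2012), the expansions are lower bounds. Attaining them requires in general the drift in (9) as well as the right design.

## 4 Application to fatigue tests and to the exponential model

**Fatigue tests.** Consider (1) with known $E$. Let $\mathcal P$ be a cuboid on which $\sigma_f',\epsilon_f'>0$ and $c<b<0$, and let $D\subset(0,\infty)$ be a compact interval. At amplitude $x$, let the logarithm of the number of cycles be normal with mean $\log r_p^{-1}(x)$ and known variance. (Hertel and Kohler use truncated errors whose support depends on $p$, which (A1) excludes.) As in their paper, the error is the $L_1(\nu)$ distance of the curves, with $\nu$ uniform on $\{100,200,\dots,10^6\}$.

The implicit function theorem gives (A1). Put $y=\log(2n)$. The components of $\nabla_pr_p$ span $\{e^{by},ye^{by},e^{cy},ye^{cy}\}$, and a nonzero function in this span has at most three real zeros. The same bound holds for $r_p-r_q$ with $p\ne q$, a nonzero sum of at most four exponentials. Hence any four distinct amplitudes satisfy (A2), and $\dot r_p$ is injective. Finally
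$$\Psi(p,M)=\sqrt{2/\pi}\int(\nabla_pr_p^TM^{-1}\nabla_pr_p)^{1/2}d\nu$$
is smooth, because $\nabla_pr_p$ never vanishes. So (A1)–(A4) hold. We do not evaluate the constants for this model.

**The exponential model.** Here everything is explicit. Let $Y=e^{-px}+Z$, $D=[0,1]$, $\mathcal P=[1,2]$ and $Err_N(a,p)=N(a-p)^2/p^2$. Then
$$1/V(\xi,p)=\int(px)^2e^{-2px}\,\xi(dx),\qquad A(\xi,p)=p^2V(\xi,p)^2 .$$
The classical solution is known, cf. Haines (1995); we verify it briefly. Put $x^*=\log2$, $\pi_2=1/x^*-1$, $\pi_1=1-\pi_2$ and
$$\psi(x)=x^2(\pi_1e^{-2x}+4\pi_2e^{-4x}).$$
We have $\psi'(x^*)=0$ and $(\log\psi)''\le-2/x^2+1<0$ on $(0,1]$. Thus
$$\min_p 1/V(\xi,p)\le\int\psi\,d\xi\le\psi(x^*),$$
and the last inequality is strict unless $\xi$ is the point mass $\xi^*$ at $x^*$. The function $V(\xi^*,p)=e^{2px^*}/(px^*)^2$ is strictly convex and equals $1/\psi(x^*)$ at $p=1$ and $p=2$. Therefore $\Xi^*=\{\xi^*\}$, $V^*=4/(\log2)^2$ and $W(\xi^*)=\{1,2\}$. Stationarity in $x$ shows that $(\pi_1,\pi_2)$ is the only least favourable prior.

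By (5), $\gamma(\xi^*,p)=a_0\big(16(V^*)^4(px^*-1)^2\big)^{1/3}$. Hence
$$\gamma_0=\gamma(\xi^*,1)\approx45.23,\qquad\gamma(\xi^*,2)\approx52.73,\qquad\gamma^*\approx48.55 .$$
By Remark 1, the classical design wastes more than $0.39\,N^{2/3}$ observations for large $N$. The two corrected errors are balanced, and the expansion of Theorem 1 is attained, by moving the design point to
$$x^*+\frac{\gamma(\xi^*,2)-\gamma(\xi^*,1)}{2V^*}N^{-1/3}\approx\log2+0.45\,N^{-1/3}.$$

## 5 Proofs

Throughout, $N$ is large and
$$h=N^{-1/2},\qquad\tau=N^{-1/3},\qquad\kappa=h/\delta=N^{-1/8},\qquad L=N^\eta,$$
where $\eta\in(0,1/100)$ is arbitrary. Note that $\kappa^3=\delta$, $\kappa^2\delta^{1/2}\le\delta$, $\tau\le\kappa^2$ and $h^2=\tau^3$.

We use three known results.

- *Burkholder's inequality*, in the following form. For martingale differences $X_1,\dots,X_n$ and $k\ge2$, $\mathbf E|\sum X_i|^k\le C_kn^{k/2}\max_i\mathbf E|X_i|^k$.
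- *Bentkus (2005).* Let $X_i$ be independent centered vectors in $\mathbb R^d$ whose sum has covariance $\mathrm{Id}$. Then $|\mathbf P(\sum X_i\in K)-\mathbf P(Z\in K)|\le C_d\sum\mathbf E|X_i|^3$ for all convex Borel sets $K$.
- *The minimax theorem of Fan (1953).* Let $F(g,\pi)$ be real valued, convex in $g$ on a convex set, and affine and continuous in $\pi$ on a compact convex set. Then $\inf_g\max_\pi F=\max_\pi\inf_gF$.

### 5.1 Auxiliary results

Call a pair $(V,A)$ on $\mathcal P$ *regular* if $V$ is bounded and Lipschitz, and $A$ is Hölder continuous of order $1/2$ with eigenvalues in $[c,C]$. Constants below depend on the pair only through these bounds. We extend regular pairs to $\mathbb R^d$ with the same properties: extend each entry, and blend with a constant pair outside a small neighbourhood of $\mathcal P$.

The first lemma concerns the first order criterion. Put $\Sigma=M^{-1}$, and
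$$\ell(t)=w(p)\|\dot r_pt\|^\alpha\ \text{ in case (E1)},\qquad \ell(t)=\Psi(p,M)+\tfrac12(t^TMt-d)\ \text{ in case (E2)}.$$

**Lemma 1.** *a) Let $p$ range over $\mathcal P$ and $M$ over a compact set of positive definite matrices. Then $\Psi$ and $A=-\nabla_M\Psi$ are Lipschitz, $A$ and the Hessian of $\Psi(p,\cdot)$ are uniformly positive definite, and for small $b$ and small symmetric $E$*

$$\mathbf E\,\ell\big(\Sigma b+(\Sigma+\Sigma E\Sigma)^{1/2}Z\big)=\Psi(p,M)+b^TAb+\operatorname{tr}(AE)+O(|b|^4+|E|^2). \tag{10}$$

*Moreover, for bounded $M$, $\Psi(p,M)\to\infty$ uniformly as $\lambda_{\min}(M)\to0$.*

*b) The pair $(V_{loc},A_{loc})$ is regular. For all $\xi\in\Xi$,*

$$\operatorname{tr}\big(A_{loc}(p)(M(\xi,p)-M_{loc}(p))\big)\le0, \tag{11}$$

*and for $p,q\in\mathcal P$ with $|p-q|\le c$,*

$$V(\xi_q,p)\le V_{loc}(p)+C|p-q|,\qquad|M(\xi_q,p)-M_{loc}(p)|\le C|p-q|^{1/2}. \tag{12}$$

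**Proof.** a) In case (E2) we have $A=\Sigma/2$, and all claims follow by direct calculation.

In case (E1), differentiation of the normal density shows that $F(m,\Sigma)=\mathbf E\ell(m+\Sigma^{1/2}Z)$ is smooth, with derivatives Lipschitz in $p$, and that $\nabla_\Sigma F=\frac12\nabla_m^2F$. Thus $A=\frac12\Sigma H\Sigma$ with $H=\nabla^2_mF(0,\Sigma)$. As $F$ is even in $m$, Taylor's formula gives (10).

For $e\ne0$, $e^THe$ is the integral of the normal density against the distributional derivative $\partial_e^2\ell$. This is a nonzero nonnegative measure, because $\ell$ is convex and $\ell(t)\ge c|t|^\alpha$. So $A$ is positive definite. The same bound on $\ell$ gives $\Psi\ge c\lambda_{\min}(M)^{-\alpha/2}$.

Given symmetric $E\ne0$, choose $U$ with $U^TMU=\mathrm{Id}$ and $U^TEU=\operatorname{diag}(e_j)$. Then $\Psi(p,M+\epsilon E)=\psi(\sigma)$, where $\sigma_j=(1+\epsilon e_j)^{-1/2}$ and $\psi(\sigma)=\mathbf E\ell(U\operatorname{diag}(\sigma)Z)$. The function $\psi$ is convex, and $\partial_j\psi>0$ since $A$ is positive definite. Hence the second derivative at $\epsilon=0$ is at least $\frac34\sum_je_j^2\,\partial_j\psi>0$. Uniformity follows from compactness.

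b) By (A2), $V_{loc}$ is bounded above, so $M_{loc}\succeq c$. Inequality (11) is the first order condition for a minimum over a convex set. For $p$ close to $q$ we have $V_{loc}(p)\le V(\xi_q,p)\le V_{loc}(q)+C|p-q|$. Thus $V_{loc}$ is Lipschitz, and the first part of (12) holds. Strong convexity and (11) give
$$V(\xi_q,p)-V_{loc}(p)\ge c|M(\xi_q,p)-M_{loc}(p)|^2,$$
which proves the second part. Since $M(\xi_q,p)=M_{loc}(q)+O(|p-q|)$, the functions $M_{loc}$ and $A_{loc}$ are Hölder continuous of order $1/2$. □

Call an experiment *identifying* if it has at most $2N$ observations, of which at least $\sqrt N$ are taken at each $x_j$. The points and their number may be chosen sequentially. We keep the normalization $M(q)=N^{-1}\sum_iI(z_i,q)$. For the true parameter $p$ we write
$$M=M(p),\qquad S=h\nabla\Lambda(p),\qquad\Delta_i=\Delta(Y_i,z_i).$$
An event is *typical* if its complement has probability $O(N^{-m})$ for every $m$, uniformly in $p$ and in the experiment.

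**Lemma 2.** *Fix $c_0>0$. In an identifying experiment the following is typical. We have $|S|\le L$, and for $|t|\le L^2$*

$$h\nabla\Lambda(p+ht)=S-Mt+O(hL^4),\qquad\Lambda(p+ht)-\Lambda(p)=S^Tt-\tfrac12t^TMt+O(hL^6). \tag{13}$$

*If $M\succeq c_0$, then also*

$$\Lambda(q)-\Lambda(p)\le-cL^4\qquad\text{for all }q\in\mathcal P\text{ with }|q-p|>hL^2. \tag{14}$$

**Proof.** By Burkholder's inequality, all moments of $S$, of $h(\nabla^2\Lambda(p)+NM)$ and of $h\sum_i(\Delta_i-\mathbf E\{\Delta_i\mid\text{past}\})$ are bounded. Typically all three are at most $L$ in norm. Then $\sum\Delta_i\le CN$, and in a fixed ball around $p$
$$|h^2\nabla^2\Lambda(q)+M|\le hL+C|q-p| .$$
This gives (13).

If $M\succeq c_0$, it also gives $-h^2\nabla^2\Lambda\succeq c_0/2$ on $B(p,\rho)$ for a small fixed $\rho$. There $\Lambda(p+ht)-\Lambda(p)\le L|t|-c_0|t|^2/4$, which proves (14) inside this ball.

Now let $|q-p|\ge\rho$ and $\omega(x)=\int\sqrt{f(\cdot;x,p)f(\cdot;x,q)}\le1$. By (A2), Scheffé's lemma and compactness, $\prod_j\omega(x_j)\le e^{-c}$. Hence $\prod_i\omega(z_i)\le e^{-c\sqrt N}$. The variable $e^{(\Lambda(q)-\Lambda(p))/2}/\prod_i\omega(z_i)$ is the final value of a martingale with mean one. Therefore
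$$\mathbf P\{\Lambda(q)-\Lambda(p)>-c\sqrt N\}\le e^{-c\sqrt N/2}.$$
Take a union bound over a $1/N$-net of $\mathcal P\setminus B(p,\rho)$, and use $|\nabla\Lambda|\le CN$ between the net points. This completes the proof of (14). □

The next lemma provides the drift and the prior.

**Lemma 3.** *Let $(V,A)$ be regular and $\lambda=\lambda_N(V,A)$. Then*

$$\lambda\ge\max_{\mathcal P}V-C\tau. \tag{15}$$

*a) There is $g\in\mathcal G$ with $V+h^2\mathcal Hg\le\lambda+C\delta L$ on $\mathcal P$.*

*b) There is a probability density $0<\varrho\le C\delta^{-d}$ on $\mathbb R^d$ such that $s=\nabla\log\varrho$ lies in $\mathcal G$, the set $\{p:B(p,\delta)\subseteq\mathcal P\}$ has mass $1-O(1/N)$, and*
$$\int\big(V+h^2\operatorname{tr}(A\,Ds)\big)\varrho\ge\lambda-C\delta L .$$

**Proof.** *The first step* is to construct a vector field pointing into $\mathcal P$. Call $e$ inward at $q\in\mathcal P$ if, for some $c>0$, we have $B(p+te,ct)\subseteq\mathcal P$ whenever $p\in\mathcal P\cap B(q,c)$ and $0<t<c$. By (A4), interior vectors of $K_q$ are inward at $q$, and hence at all nearby points of $\mathcal P$. Performing two displacements in succession shows that the inward vectors at a point form a convex set. A partition of unity and compactness now give a smooth compactly supported field $X$ and $c_1>0$ with

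$$B(p+tX(p),c_1t)\subseteq\mathcal P\qquad(p\in\mathcal P,\ 0<t<c_1). \tag{16}$$

Take $t=\tau$ and let $p$ maximize $V$. A scaled bump function in the ball (16) proves (15).

*The second step* is to move test functions inwards. Put $t=\delta L$. Let $u\in C_c^1$ have $\|u\|_2=1$, $h\|\nabla u\|_2\le C\kappa$ and support within distance $t$ of $\mathcal P$. By (16), the diffeomorphism $\Phi=\mathrm{id}+(4t/c_1)X$ maps this support to distance at least $t$ from the complement of $\mathcal P$. Let $\tilde u$ be $u\circ\Phi^{-1}$, normalized in $L_2$. As $D\Phi=\mathrm{Id}+O(t)$, we have $h\|\nabla\tilde u\|_2\le C\kappa$ and

$$\lambda\ge Q(\tilde u)\ge Q(u)-Ct-C\kappa^2t^{1/2}\ge Q(u)-C\delta L. \tag{17}$$

*The third step* is smoothing. Let $k$ be the probability density proportional to $\exp(-\sqrt{1+|x/\delta|^2})$. Then $|D^jk|\le C\delta^{-j}k$ for $j\le3$. So for any probability measure $\pi$ and $\varrho=\pi*k$, the field $s=\nabla\log\varrho$ satisfies (8) with a constant $C_1$ depending only on $d$.

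We have $|k*A-A|\le C\delta^{1/2}$ and $|D(k*A)|\le C\delta^{-1/2}$. Replace $A$ by $k*A$, integrate by parts, and return to $A$. This gives
$$h^2\int\operatorname{tr}(A\,Ds)\varrho=-h^2\int s^TAs\,\varrho+O(\kappa^2\delta^{1/2}).$$
Since $2\nabla\sqrt\varrho=s\sqrt\varrho$, it follows that

$$\int\big(V+h^2\operatorname{tr}(A\,Ds)\big)\varrho=Q(\sqrt\varrho)+O(\delta),\qquad\int(V+h^2\mathcal Hs)\varrho=Q(\sqrt\varrho)+O(\delta). \tag{18}$$

*To prove a)*, let $\pi$ be a probability measure on $\mathcal P$ and put $g=k*s\in\mathcal G$. Jensen's inequality with the matrix $A(p)$ held fixed, followed by the Hölder condition, gives
$$h^2\mathcal Hg\le h^2\,k*\mathcal Hs+C\kappa^2\delta^{1/2}.$$
Also $|V-k*V|\le C\delta$. By (18),
$$\int(V+h^2\mathcal Hg)\,d\pi\le Q(\sqrt\varrho)+C\delta .$$
The mass of $\varrho$ at distance more than $\delta L/2$ from $\mathcal P$ is $O(e^{-L/4})$, and $h|\nabla\sqrt\varrho|\le C\kappa\sqrt\varrho$. Cutting off $\sqrt\varrho$ in that region and normalizing changes $Q$ by $O(1/N)$ and yields a function to which (17) applies. Hence $\inf_{g\in\mathcal G}\int(V+h^2\mathcal Hg)\,d\pi\le\lambda+C\delta L$ for every $\pi$. The integral is convex in $g$, so the minimax theorem proves a).

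*To prove b)*, choose $u$ in (6) with $Q(u)\ge\lambda-\delta$. By (15), $h^2\|\nabla u\|_2^2\le C\tau\le C\kappa^2$. Take $\tilde u$ from the second step and put $\varrho=\tilde u^2*k$. This density has the required bounds and mass. The Cauchy-Schwarz inequality gives
$$(s^TAs\,\varrho)(q)\le4\int k(q-p)\,\nabla\tilde u(p)^TA(q)\nabla\tilde u(p)\,dp .$$
Integration over $q$ shows $Q(\sqrt\varrho)\ge Q(\tilde u)-C\delta$. Now b) follows from (17) and (18). □

**Lemma 4.** *Fix $\theta<3/8$ and $c_0>0$. Consider either an identifying design $z\in D^N$ with $M(\xi_z,\cdot)\succeq c_0$ on $\mathcal P$, or the three-stage design. With the pair $(V,A)$ of Section 2, the estimate (9) satisfies*
$$\sup_{p\in\mathcal P}\mathbf E_p\,Err_N\le\lambda_N(V,A)+CN^{-\theta}.$$

**Proof.** *The first step* isolates the adaptive part of the design. For the three-stage design, let $\mathcal F$ be generated by the first two stages, and let $S'$ and $M'$ be their contributions to $S$ and $M$. For a fixed design let $\mathcal F$ be trivial, $S'=0$ and $M'=0$. In both cases $M$ is $\mathcal F$-measurable, and

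$$\mathbf ES'=0,\qquad\mathbf E\,S'S'^T=\mathbf EM',\qquad|M'|\le CN^{-1/5}. \tag{19}$$

We claim that on a typical event $\mathcal E\in\mathcal F$ we have $M\succeq c$ and

$$|S'|\le CLN^{-1/10},\qquad\Psi(p,M)\le V(p)+CL^2N^{-2/5},\qquad|\nabla_M\Psi(p,M)+A(p)|\le CLN^{-1/5}. \tag{20}$$

For a fixed design this is trivial. For the three-stage design, apply Lemma 2 with $N$ replaced by the number of observations after the first and after the second stage. It gives the bound on $S'$, together with
$$|\hat p_1-p|\le CL^2N^{-1/4},\qquad|\hat p_2-p|\le CL^2N^{-2/5}.$$
Up to $O(h)$, $M$ is a convex combination of $M(\xi_{\hat p_1},p)$ and $M(\xi_{\hat p_2},p)$, with weight $O(N^{-1/5})$ on the first matrix. Convexity of $\Psi$ and (12) give the second bound in (20). They also give $|M-M_{loc}(p)|\le CLN^{-1/5}$, which implies the third bound and $M\succeq c$.

*The second step* expands the estimate. We work on the intersection of $\mathcal E$ with the event of Lemma 2. By (14), $|\hat p_0-p|\le hL^2$, so $\hat\Sigma=\Sigma+O(hL^2)$. By (13), $(\tilde p-p)/h=\Sigma S+O(hL^4)$. Taylor's formula and (8) yield
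$$(\hat p-p)/h=T+O(\delta L^4),\qquad T=\Sigma\big(hg+(\mathrm{Id}+h^2Dg\,\Sigma)S\big),$$
where $g$ and $Dg$ are evaluated at $p$. In particular the exceptional case after (9) does not occur. Since $|T|\le CL$, we obtain for both kinds of error
$$Err_N\le\ell(T)+C\delta L^{\alpha+3},\qquad -C\le\ell(T)\le CL^\alpha .$$
As $Err_N\le CN^{\alpha/2}$ always, complements of typical events are negligible.

*The third step* takes expectations. Given $\mathcal F$, the vector $S-S'$ is a sum of independent centered vectors. Its covariance is $M-M'\succeq c$ on $\mathcal E$, and the third absolute moments sum to $O(h)$. The sublevel sets of $\ell(T)$, as a function of $S-S'$, are convex. Integrate Bentkus' bound over the levels up to $CL^\alpha$. It shows that replacing $S-S'$ by a normal vector changes $\mathbf E\{\min(\ell(T),CL^\alpha)\mid\mathcal F\}$ by $O(hL^\alpha)$.

After this replacement, $T$ has the distribution in (10) with
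$$b=hg+S'+O(\kappa^2|S'|),\qquad E=h^2(Dg+Dg^T)-M'+O(\kappa^2N^{-1/5}).$$
Here $|b|\le CLN^{-1/10}$ and $|E|\le CN^{-1/5}$. By (10) and (20), the conditional expectation is at most
$$V(p)+(hg+S')^TA(p)(hg+S')+\operatorname{tr}\big(A(p)(2h^2Dg-M')\big)+CL^4N^{-2/5}+ChL^\alpha .$$
This expression has bounded second moment, so the restriction to $\mathcal E$ is again negligible. By (19), the terms containing $S'$ and $M'$ cancel in expectation. Therefore
$$\mathbf E_pErr_N\le V(p)+h^2\mathcal Hg(p)+C\delta L^{\alpha+3}.$$
The choice of $g$ and Lemma 3 a) prove the assertion if $\eta$ is small. □

**Lemma 5.** *Fix $\theta<3/8$ and $c_0>0$. Consider one of the following situations.*

*a) The experiment is identifying with fixed points, $M(\cdot)\succeq c_0$ on $\mathcal P$, $V(p)=\Psi(p,M(p))$ and $A(p)=-\nabla_M\Psi(p,M(p))$.*

*b) The design is an arbitrary sequential design with $N$ observations, and $(V,A)=(V_{loc},A_{loc})$.*

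*Then every estimate satisfies $\sup_{p\in\mathcal P}\mathbf E_p\,Err_N\ge\lambda_N(V,A)-CN^{-\theta}$.*

**Proof.** *The first step* enlarges the experiment in case b). This can only decrease the minimax risk. Fix a small $\beta>0$. Add $\lceil\sqrt N\rceil$ observations at each $x_j$, and let $\bar p$ be the maximum likelihood estimate from these alone. If now $\lambda_{\min}(M(\bar p))<\beta$, add $\lceil\beta N\rceil$ further observations at each $x_j$.

The new experiment is identifying, and typically $|\bar p-p|\le CL^2N^{-1/4}$. Thus typically the final matrix satisfies $M\succeq c\beta$, and

$$\text{either}\quad M=M(\xi,p)+O(h)\ \text{ for some }\xi\in\Xi,\quad\text{or}\quad\lambda_{\min}(M)\le C\beta, \tag{21}$$

with $C$ independent of $\beta$.

*The second step* approximates the posterior. Draw $p$ from the density $\varrho$ of Lemma 3 b), conditioned on $\mathcal P$. Call the outcome *good* if

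- $B(p,\delta)\subseteq\mathcal P$ and $\varrho(p)\ge1/N$, and
- the typical events of Lemma 2 and of the first step occur.

A good outcome has probability $1-O(1/N)$. Fix one and write the parameter as $q=p+ht$. The posterior density of $t$ is proportional to
$$e^{\Lambda(q)-\Lambda(p)}\,1_{\mathcal P}(q)\,\varrho(q)/\varrho(p).$$
For $|t|\le L^2$ we have $q\in\mathcal P$. By (13) and (8), the logarithm of this function then equals
$$(S+hs(p))^Tt-\tfrac12t^T\tilde Mt+O(\delta L^6),\qquad\tilde M=M-h^2Ds(p).$$
For $|t|>L^2$, the function and its integral are at most $N^Ce^{-cL^4}$ by (14).

Let $\phi$ be the normal density with covariance $\tilde M^{-1}$ and mean $\mu=\tilde M^{-1}(S+hs(p))$, so that $|\mu|\le CL$. The normalizing constant of the posterior is bounded away from zero. Hence the posterior density equals $(1+O(\delta L^6))\phi$ on $|t|\le L^2$, and it is less than one elsewhere.

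*The third step* bounds the posterior error. In case (E1), let $\mathcal B$ be the infimum over $a$ of the posterior expectation of $Err_N(a,q)$. In case (E2), let $\mathcal B$ be $w(p)$ plus the differential entropy of the posterior distribution of $q/h$. The Bayes risk is at least $\mathbf E\mathcal B$; in case (E2) this is Gibbs' inequality. We claim that for good outcomes

$$\mathcal B\ge\Psi(p,\tilde M)-C\delta L^6. \tag{22}$$

In case (E2) this follows from the second step, because the region $|t|>L^2$ contributes nonnegative entropy.

In case (E1), restrict the posterior integral to $t=\mu+y$ with $|y|\le L$. Put $a'=(a-r_p)/h-\dot r_p\mu$ and $\varphi(x)=(\|x\|-ChL^2)_+^\alpha$. Taylor's formula gives
$$Err_N(a,q)\ge(1-ChL)\,w(p)\,\varphi(a'-\dot r_py).$$
Since $\varphi$ is convex and even, $\varphi(a'-x)+\varphi(a'+x)\ge2\varphi(x)$. By symmetry in $y$, the integral against $\phi$ is therefore smallest for $a'=0$. This proves (22).

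*The fourth step* integrates over the prior. For good outcomes we have

$$\Psi(p,\tilde M)\ge V(p)+h^2\operatorname{tr}(A(p)Ds(p))-Ch. \tag{23}$$

In case a), this is convexity of $\Psi(p,\cdot)$. In case b), convexity gives
$$\Psi(p,\tilde M)\ge V_{loc}(p)-\operatorname{tr}\big(A_{loc}(p)(\tilde M-M_{loc}(p))\big),$$
and (11) yields (23) under the first alternative in (21). Under the second alternative, Lemma 1 a) gives $\Psi(p,\tilde M)\ge\max V_{loc}+1$ if $\beta$ is small. Then (23) holds because $h^2|Ds|\le C\kappa^2$.

It remains to treat the other outcomes. In case (E1), $\mathcal B\ge0$. In case (E2), the logarithm of the posterior density of $q$ on $\mathcal P$ is the restriction of a function whose gradient is at most $C\Gamma$ on $O$, where $\Gamma=N+\sum\Delta_i$. By (16) with $t=1/\Gamma$, this density is at most $C\Gamma^d$. So $\mathcal B\ge-C\log\Gamma$. By the Cauchy-Schwarz inequality, these outcomes contribute at least $-Ch\log N$ to $\mathbf E\mathcal B$.

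The right-hand side of (23) is bounded. Combining (22), (23) and Lemma 3 b) thus gives $\mathbf E\mathcal B\ge\lambda_N(V,A)-C\delta L^6$. Choose $\eta$ small. □

The last lemma evaluates the eigenvalue, also for designs which vary with $N$.

**Lemma 6.** *Let continuous pairs $(V_N,A_N)$ converge uniformly on $\mathcal P$ to $(V,A)$, with $A$ positive definite. Let $W$ be the set of maximizers of $V$. Suppose that for each $p_0\in W$ there is a vector $v$ with*

$$V_N(p)-V_N(q)=v^T(p-q)+o(|p-q|)\qquad(p,q\to p_0\text{ in }\mathcal P,\ N\to\infty). \tag{24}$$

*Define $\gamma(p_0)$ by (4) with $K_{p_0}$, $v$ and $A(p_0)$. Then $\gamma$ is continuous on $W$, and for every continuous extension $\bar\gamma$ to $\mathcal P$*
$$\lambda_N(V_N,A_N)=\max_{\mathcal P}(V_N-\tau\bar\gamma)+o(\tau).$$

**Proof.** Write $Q_N$ for the form (6) of $(V_N,A_N)$.

*The first step* is local. Let $p_0\in W$ and $\epsilon>0$. We show that $p_0$ has arbitrarily small open neighbourhoods $U$ such that the following holds for large $N$.

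(i) For every $p\in U\cap\mathcal P$ there is a normalized test function $u$, supported within $O(\tau)$ of $p$, with $Q_N(u)\ge V_N(p)-\tau(\gamma(p_0)+\epsilon)$.

(ii) Every normalized test function supported in $U$ satisfies $Q_N(u)\le\sup_{U\cap\mathcal P}V_N-\tau(\gamma(p_0)-\epsilon)$.

Work in the chart of (A4), with $U=B(0,\rho)$ and $K=K_{p_0}$. Condition (24) passes to the limit $V$, so $v^Tt\le0$ on $K$. Given $\epsilon'>0$, take $\rho$ small and $N$ large. Then on $K\cap B(0,2\rho)$
$$|V_N(t)-V_N(t')-v^T(t-t')|\le\epsilon'|t-t'|.$$
Moreover, the volume element and the gradient term agree there with $dt$ and $\nabla u^TA(p_0)\nabla u$ up to factors $1\pm\epsilon'$.

For (i), take an almost minimizing function $u_0$ in (4), and let $u$ be proportional to $u_0((t-\chi(p))/\tau)$. Its support lies in $\operatorname{int}K$, since $K$ is a convex cone. As $h^2=\tau^3$, substitution gives (i) for small $\epsilon'$.

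For (ii), let $F=K\cap v^\perp$ and let $t'$ be the projection of $t\in K$ onto the cone $F$. Then $|t'|\le|t|$. Write $t$ as a nonnegative combination of finitely many fixed generators of $K$, and drop the generators outside $F$. This shows $|t-t'|\le C_K(-v^Tt)$. With $m=\sup_{U\cap\mathcal P}V_N$ we get
$$m-V_N(t)\ge V_N(t')-V_N(t)\ge(1-C_K\epsilon')(-v^Tt).$$
Hence $m-Q_N(u)$ is at least $1-C\epsilon'$ times the Rayleigh quotient of
$$\int\big(4h^2\nabla u^TA(p_0)\nabla u-(v^Tt)u^2\big)\,dt .$$
By scaling, this quotient is at least $\tau\gamma(p_0)$. This proves (ii).

*The second step* is continuity. Apply the first step to the constant sequence $(V,A)$, and let $p_1\in W\cap U$. The test function at $p_1$ supplied by (i) for $p_0$ is eventually covered by (ii) for $p_1$. Conversely, the test function at $p_1$ supplied by (i) for $p_1$ is eventually covered by (ii) for $p_0$. Thus $|\gamma(p_1)-\gamma(p_0)|\le2\epsilon$.

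*The third step* is global. Put $\mu_N=\max(V_N-\tau\bar\gamma)$. Cover $W$ by finitely many neighbourhoods $U_1,\dots,U_m$ as above, on each of which $\bar\gamma$ varies by at most $\epsilon$. For large $N$ the maximum $\mu_N$ is attained in one of them. So (i) gives $\lambda_N\ge\mu_N-2\epsilon\tau$.

Complete the cover of $\mathcal P$ by an open set $U_0$ at positive distance from $W$. For large $N$ we have $V_N\le\mu_N$ on $U_0\cap\mathcal P$. Choose smooth $\zeta_j$ supported in $U_j$ with $\sum\zeta_j^2=1$ on $\mathcal P$. For normalized $u$, the product rule and (ii) give
$$Q_N(u)=\sum_jQ_N(\zeta_ju)+4h^2\sum_j\int u^2\,\nabla\zeta_j^TA_N\nabla\zeta_j\le\mu_N+2\epsilon\tau+O(h^2).$$
As $\epsilon$ was arbitrary, the lemma follows. □

### 5.2 Proof of Theorem 1

By Lemma 1, $V$ is continuous from $\Xi\times\mathcal P$ to $(-\infty,\infty]$. So $\Xi^*$ is nonempty and compact, and $\nabla_pV$ and $A$ are bounded on $\Xi^*\times\mathcal P$. By (16), $K_p$ contains $B(X(p),c_1)$. Inserting a bump function into (4) shows that $\gamma(\xi,p)$ is bounded for $\xi\in\Xi^*$ and $p\in W(\xi)$.

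*The first step* combines the lemmas. Let $\xi_{z_N}\to\xi\in\Xi^*$, and let $\bar\gamma$ extend $\gamma(\xi,\cdot)$. By (A1), $M(\xi_{z_N},\cdot)\to M(\xi,\cdot)$ in $C^1$ near $\mathcal P$, so (A3) implies (24). Adding $\lceil\sqrt N\rceil$ observations at each $x_j$ changes $M$ by $O(h)$ in $C^1$ and cannot increase the risk. Lemmas 5 and 6, with $\theta>1/3$, give

$$R_N(z_N)\ge\max_p\big\{V(\xi_{z_N},p)-\tau\bar\gamma(p)\big\}-o(\tau). \tag{25}$$

If the $z_N$ are identifying, Lemmas 4 and 6 show that the estimate (9) attains the right-hand side up to $o(\tau)$. Both statements also hold along subsequences.

*The second step* is the upper bound in a). Fix $\xi\in\Xi^*$ and $\beta\in(0,1)$. On the compact convex set $\Xi_\beta=(1-\beta)\xi+\beta\Xi$ the function $V$ is finite. Put
$$m_N=\min_{\xi'\in\Xi_\beta}\max_p\{V(\xi',p)-\tau\bar\gamma(p)\},$$
so that $m_N=V^*+O(\tau)$. By the minimax theorem there are priors $\pi_N$ with

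$$\int\big(V(\xi',p)-\tau\bar\gamma(p)\big)\pi_N(dp)\ge m_N\qquad(\xi'\in\Xi_\beta). \tag{26}$$

Any weak limit point $\pi$ of $(\pi_N)$ satisfies $\int V(\xi',\cdot)\,d\pi\ge V^*$ on $\Xi_\beta$. For arbitrary $\xi''\in\Xi$, convexity then gives
$$V^*\le(1-\beta)V^*+\beta\int V(\xi'',\cdot)\,d\pi .$$
So $\pi\in\Pi^*$. In particular $\Pi^*$ is nonempty and $\gamma^*$ is finite.

Taking $\xi'=\xi$ in (26) yields $m_N\le V^*-\tau\int\bar\gamma\,d\pi_N$, and hence

$$m_N\le V^*-\tau\inf_{\pi\in\Pi^*}\int\gamma(\xi,\cdot)\,d\pi+o(\tau). \tag{27}$$

This holds for each fixed $\beta$, and therefore also for some sequence $\beta_N\to0$. The corresponding minimizers converge to $\xi$. Realize them and apply the first step. This bounds $\inf_zR_N(z)$ by the right-hand side of (27). Since $\xi\in\Xi^*$ was arbitrary, the upper bound follows.

*The third step* is the lower bound in a). Suppose that $R_N(z_N)\le V^*-(\gamma^*+\epsilon)\tau$ along a subsequence, for some $\epsilon>0$. We may assume $\xi_{z_N}\to\xi$. Add $\lceil\beta N\rceil$ observations at each $x_j$, with $\beta$ small. Lemma 5 a) and (15) give
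$$V^*\ge\max_p\Psi\big(p,M(\xi,p)+\beta M_0(p)\big).$$
Letting $\beta\to0$ shows $\xi\in\Xi^*$. Thus (25) applies. Bounding the maximum by an average over $\pi\in\Pi^*$, we get
$$R_N(z_N)\ge V^*-\tau\int\gamma(\xi,\cdot)\,d\pi-o(\tau).$$
For suitable $\pi$ the integral is at most $\gamma^*+\epsilon/2$, which is a contradiction.

*To prove b)*, note that the minimizers in (7) satisfy $\max_pV(\xi_N,p)\le V^*+O(\tau)$. By uniqueness they converge to $\xi^*$. The minimal value in (7) is at most $m_N$. So (27) and the first step give the assertion.

*To prove c)*, note again that $\xi_{z_N}\to\xi^*$. Let $\pi\in\Pi^*$ and $p_0\in\operatorname{supp}\pi$. The nonnegative function $\max_qV(\xi_{z_N},q)-V(\xi_{z_N},\cdot)$ has $\pi$-integral $o(\tau)$. Every neighbourhood $U$ of $p_0$ in $\mathcal P$ has positive mass, so it contains points $p_N$ with $V(\xi_{z_N},p_N)\ge V^*-o(\tau)$. By (25),
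$$R_N(z_N)\ge V^*-\tau\sup_U\bar\gamma-o(\tau).$$
Shrink $U$ and optimize over $p_0$ and $\pi$ to obtain the stated bound. Finally, realizations of the constant sequence $\xi^*$ satisfy the hypothesis of c). Hence so do the minimizers of the classical criterion over $D^N$. □

### 5.3 Proof of Theorem 2

The pair $(V_{loc},A_{loc})$ is regular by Lemma 1 b). Lemma 4 and Lemma 5 b) give the first assertion.

For the second, let $p_0\in W_{loc}$. Compactness and uniqueness imply $\xi_p\to\xi_{p_0}$ as $p\to p_0$. Moreover
$$V(\xi_p,p)-V(\xi_p,q)\le V_{loc}(p)-V_{loc}(q)\le V(\xi_q,p)-V(\xi_q,q).$$
So the constant sequence $V_N=V_{loc}$ satisfies (24), where $v$ is the gradient of $V(\xi_{p_0},\cdot)$ at $p_0$. Lemma 6 gives
$$\lambda_N(V_{loc},A_{loc})=\max_{\mathcal P}(V_{loc}-\tau\bar\gamma)+o(\tau).$$
The maximizers on the right approach $W_{loc}$, and $\bar\gamma$ is continuous. The maximum therefore equals $\max V_{loc}-\tau\min_{p\in W_{loc}}\gamma(\xi_p,p)+o(\tau)$. Taking $\theta>1/3$ in the first assertion completes the proof. □

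## References

[1] Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory of Probability and its Applications* **49**, pp. 311–323.

[2] Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics* **9**, pp. 1301–1309.

[3] Braess, D. and Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. *Annals of Statistics* **35**, pp. 772–792.

[4] Chaudhuri, P. and Mykland, P. A. (1993). Nonlinear experiments: optimal design and inference based on likelihood. *Journal of the American Statistical Association* **88**, pp. 538–546.

[5] Chernoff, H. (1953). Locally optimal designs for estimating parameters. *Annals of Mathematical Statistics* **24**, pp. 586–602.

[6] Dette, H. (1997). Designing experiments with respect to 'standardized' optimality criteria. *Journal of the Royal Statistical Society, Series B* **59**, pp. 97–110.

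[7] Dette, H., Haines, L. M. and Imhof, L. A. (2007). Maximin and Bayesian optimal designs for regression models. *Statistica Sinica* **17**, pp. 463–480.

[8] Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences USA* **39**, pp. 42–47.

[9] Haines, L. M. (1995). A geometric approach to optimal design for one-parameter non-linear models. *Journal of the Royal Statistical Society, Series B* **57**, pp. 575–598.

[10] Hamilton, D. C. and Watts, D. G. (1985). A quadratic design criterion for precise estimation in nonlinear regression models. *Technometrics* **27**, pp. 241–250.

[11] Hertel, I. and Kohler, M. (2012). Estimation of the optimal design of a nonlinear parametric regression problem via Monte Carlo experiments. Preprint, Technische Universität Darmstadt.

[12] Imhof, L. A. (2001). Maximin designs for exponential growth models and heteroscedastic polynomial models. *Annals of Statistics* **29**, pp. 561–576.

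[13] Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory of Probability and its Applications* **25**, pp. 552–568.

[14] Levit, B. Ya. (1985). Second-order asymptotic optimality and positive solutions of Schrödinger's equation. *Theory of Probability and its Applications* **30**, pp. 333–363.

[15] Müller, P. and Parmigiani, G. (1995). Optimal design via curve fitting of Monte Carlo experiments. *Journal of the American Statistical Association* **90**, pp. 1322–1330.

[16] Pázman, A. and Pronzato, L. (2014). Optimum design accounting for the global nonlinear behavior of the model. *Annals of Statistics* **42**, pp. 1426–1451.

[17] Pronzato, L. and Pázman, A. (2013). *Design of Experiments in Nonlinear Models.* Springer, New York.

[18] Simon, B. (1983). Semiclassical analysis of low lying eigenvalues I. *Annales de l'Institut Henri Poincaré A* **38**, pp. 295–308.

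[19] Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
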